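# Uniform String Stability of Mixed Platoons Under Multiple-Predecessor-Following Predictor-Feedback CACC Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a finite fleet of vehicles is $\mathcal L_2$ string stable under the multiple-predecessor-following (MPF), predictor-feedback cooperative adaptive cruise control (CACC) law of Samii, Angelopoulos, and Bekiaris-Liberis. String stability here means that the amplification of speed errors is bounded uniformly in the length and order of the platoon. The result holds for every rational lag, time headway, and actuation delay, in two settings. In the first, three convoys are joined in any order and there is no communication delay. In the second, single vehicles appear in any order and communication delays depend on the types of sender and receiver. Both use a fixed but very large number of predecessors. If stable feedforward filters are added to the law, two predecessors and two-vehicle convoys suffice, without communication delay, whereas the corresponding one-predecessor problem is decidable. We also derive a necessary condition for string stability in terms of a scalar recursion. It is sufficient under a large common normalized acceleration gain, a lower bound on the speed gains, and small communication delays. Finally, we give a sequence of frequency-domain tests that certifies every fleet that is string stable with a margin.

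## I. Introduction

### A. Motivation

Information from several predecessors allows shorter time headways, and hence higher traffic throughput [2]–[4]. Samii, Angelopoulos, and Bekiaris-Liberis [1] combine an MPF law with predictor feedback, in order to retain this benefit for heterogeneous vehicles with actuation and communication delays. A designer does not know in advance how many vehicles will form a platoon, or in which order. A useful guarantee must therefore cover all lengths and orders.

The guarantees in [1]–[4] come from requiring that the $\mathcal H_\infty$ norms of the transfer functions from all predecessors sum to at most one. This is sufficient for bounded amplification, but it is conservative, and the conservatism costs headway. With one predecessor, an exact condition is elementary. We ask whether an exact, checkable condition exists for heterogeneous MPF platoons.

### B. Literature on String Stability Conditions and Their Decidability

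For homogeneous MPF platoons, error growth is governed by the roots of a frequency-dependent polynomial [2]. Heterogeneous strings are studied in [6], and Rödönyi [7] relates string stability in arbitrary order to a joint spectral radius at each frequency. Long-wave conditions for mixed traffic and for periodic formations appear in [8], [9], and head-to-tail conditions in [10].

Blondel and Tsitsiklis [11] prove that boundedness of all products of given matrices is undecidable. Chatterjee et al. [12] prove that the exact value of an ergodic unobservable Markov decision process is undecidable, although it can be approximated. Mortality, a different property, was recently shown to be undecidable for $2\times2$ integer matrices [13].

These results choose the matrix entries freely, so they do not settle our question. Under the law of [1], a vehicle has three gains, applies them to all of its predecessors, and computes a plain average at zero frequency. Moreover, string stability constrains all frequencies at once. To the best of our knowledge, no undecidability result for string stability has appeared.

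### C. Contributions

We prove that string stability under the law of [1] is undecidable, for three convoys without communication delay and for freely ordered vehicles with link-dependent delays (Theorem 1). With feedforward filters and convoys, the problem passes from decidable to undecidable exactly between one and two predecessors (Theorem 2).

We then show what can be certified. Theorem 3 gives a necessary condition for all gains and delays, which is exact in a high-gain, small-delay regime. In that regime, for a common headway and no communication delay, it lowers the headway bound of [1] by the factor $(m+1)/2$, where $m$ is the number of predecessors. Theorem 4 gives tests that are complete for fleets with a margin.

Several ideas are borrowed. Encoding Hilbert's tenth problem in matrix products is classical [15], [16], and restarting a computation with a reset symbol is used in [11], [12]. Lemma 2 is an elementary form of the perturbation theory of positive matrix products [17]. Theorem 4 adapts the usual norm bounds on the joint spectral radius [18]. The new steps are the control of all frequencies uniformly in the vehicle order, and the realization of the encodings by the controllers.

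### D. Organization

Section II describes the platoons and the control law. Section III states the results and gives an example. Section IV lists open questions. The proofs are in Appendices A–C.

## II. MPF CACC for Heterogeneous Platoons With Delays

### A. Vehicle Model, Available Information, and Control Design

*a) Vehicle dynamics:* The spacing, speed, and acceleration of vehicle $i$ satisfy

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-D), \tag{1}$$

with lag $\tau_i>0$ and actuation delay $D\ge0$.

*b) Available information:* Vehicle $i$ receives the state and input of vehicle $i-n$ with delay $\theta_{i,n}\ge0$, for $n=1,\dots,m_i$. We call $m_i$ its look-ahead and set $\theta_{i,0}=0$. In [1] the delay depends only on the sender. We allow it to depend on the receiver too.

*c) Control design:* With headway $h_i>0$ and gains $\alpha_i,b_i,c_i>0$, the law of [1] is

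$$u_i=\tau_i\sum_{n=1}^{m_i}\Big[\frac{\alpha_i}{h_i}(m_i-n+1)(\hat s_{i-n+1}-h_{i-n+1}\hat v_{i-n+1})+b_i(\hat v_{i-n}-\hat v_i)+c_i(\hat a_{i-n}-\hat a_i)\Big]. \tag{2}$$

Hats denote the predictor states of vehicle $i$. They are obtained by integrating (1) over $D$ time units from the received states, using the received input histories. Thus $\hat v_{i-n}(t)=v_{i-n}(t+D-\theta_{i,n})$, likewise for $\hat a_{i-n}$, and

$$\hat s_{i-n}(t)=s_{i-n}(t-\theta_{i,n})+\int_t^{t+D}\big[v_{i-n-1}(t'-\theta_{i,n+1})-v_{i-n}(t'-\theta_{i,n})\big]dt'. \tag{3}$$

### B. Closed-Loop Transfer Functions

Define the normalized parameters

$$B_i=\frac{b_ih_i}{\alpha_i},\qquad C_i=\frac{c_ih_i}{\alpha_i},\qquad \delta_i=\frac{h_i}{m_i\tau_i\alpha_i}. \tag{4}$$

Given $\tau_i,h_i,m_i$, every positive triple $(B_i,C_i,\delta_i)$ corresponds to exactly one choice of gains. For deviations from equilibrium, (3) gives

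$$se^{-sD}\hat S_{i-n}=e^{-s\theta_{i,n+1}}V_{i-n-1}-e^{-s\theta_{i,n}}V_{i-n}+e^{-sD}\big(e^{-s\theta_{i,n}}-e^{-s\theta_{i,n+1}}\big)V_{i-n-1}.$$

Substituting in (1), (2), we obtain

$$V_i=\sum_{n=1}^{m_i}G_{i,n}V_{i-n},\qquad G_{i,n}=\frac{P_{i,n}}{m_i\Delta_i}, \tag{5}$$

where

$$P_{i,n}=\big(C_is^2+(B_i-(m_i-n)h_{i-n})s+1\big)e^{-s\theta_{i,n}}+(m_i-n+1)e^{-sD}\big(e^{-s\theta_{i,n-1}}-e^{-s\theta_{i,n}}\big), \tag{6}$$

$$\Delta_i=\tau_i\delta_is^3+(\delta_i+C_i)s^2+(B_i+h_i)s+1. \tag{7}$$

For $n\ge2$, the last term of (6) is absent from the formulas in [1]. It vanishes when all received signals have the same delay. Vehicle $i$ is individually stable if and only if $(\delta_i+C_i)(B_i+h_i)>\tau_i\delta_i$.

## III. String Stability Analysis

### A. Main Results

A *fleet* consists of finitely many vehicle types, each with parameters $(\tau,h,m,\alpha,b,c)$, a communication delay for each ordered pair of types, and finitely many *convoys*. A convoy is a finite sequence of types. A *platoon* is any run of consecutive vehicles in a concatenation of convoys. The fleet is *freely ordered* if its convoys are the single types.

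Let $M$ be the largest look-ahead, and number the vehicles of a platoon $1-M,\dots,N$. The speeds of the lead vehicles $k\le0$ are the inputs, and vehicles $1,\dots,N$ are the followers. Write

$$V_i=\sum_{k\le0}T_{i,k}V_k,\qquad \Gamma_i(\omega)=\sum_{k\le0}|T_{i,k}(j\omega)|.$$

The fleet is *string stable* if all types are individually stable and $\Gamma_i(\omega)$ is bounded over all platoons, $i$, and $\omega$. This is the usual requirement of an $\mathcal L_2$ gain bounded independently of the platoon; see [5]–[7]. The inequality $\sum_n\|G_{i,n}\|_\infty\le1$, which [1] adopts as its definition, implies $\Gamma_i\le1$. The fleet is *exponentially string unstable* if $\Gamma_i(\omega)$ grows exponentially in $i$ for some $\omega$ and some periodic order of convoys.

**Theorem 1.** *Fix rational $\tau,h>0$ and $D\ge0$. Consider fleets of individually stable vehicles (1), (2), all with lag $\tau$, headway $h$, and rational gains. String stability is undecidable in each of the following classes.*

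*(a) Fleets with three convoys and no communication delay.*

*(b) Freely ordered fleets whose communication delays take the values $0$ and $\theta$, for any fixed, sufficiently small, rational $\theta>0$.*

*In each class, the number of types, the look-aheads, the convoys, and the delays can be fixed once and for all, so that only the gains are input. The problem remains undecidable for fleets known to be either string stable or exponentially string unstable.*

*Proof:* See Appendix B.

**Corollary 1.** *For the fixed structure in Theorem 1(a), the string stable gains are not characterized by finitely many polynomial inequalities with rational coefficients, nor by feasibility of a linear matrix inequality whose data are such polynomials. No computable function of the gains bounds the shortest period of an exponentially amplifying order, when one exists.*

*Proof:* Such conditions are decidable by Tarski's theorem [19]. So is the statement that the transfer matrix of a given period has spectral radius above one at some frequency. Either a characterization or a bound would contradict Theorem 1. ∎

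The look-aheads in Theorem 1 are very large. This is unnecessary if we add to (2) the feedforward term

$$\tau_i\sum_{n=1}^{m_i}\Phi_{i,n}\{\hat a_{i-n}\}, \tag{8}$$

where the $\Phi_{i,n}\in\mathbb Q(s)$ are stable, proper filters that are part of the type of vehicle $i$. This adds $\tau_i\delta_is^2\Phi_{i,n}/\Delta_i$ to $G_{i,n}$.

**Theorem 2.** *Fix rational $\tau,h>0$ and $D\ge0$. Consider fleets with this lag and headway, rational gains, the term (8), and no communication delay. If all $m_i=1$, string stability is decidable. If all $m_i=2$, it is undecidable, even when all vehicles have the same gains $\alpha,b,c$ and every convoy has two vehicles.*

*Proof:* See Appendix C.

### B. Conditions That Certify String Stability

For the followers of a platoon define

$$r_i=\sum_{n=0}^{m_i-1}\Big(1-\frac n{m_i}\Big)\Big(B_ih_{i-n}+\frac{h_{i-n}^2}2\Big)-\frac{B_i+D}{m_i}\sum_{n=1}^{m_i}\theta_{i,n}-\delta_i, \tag{9}$$

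$$J_i=r_i+\frac1{m_i}\sum_{n=1}^{m_i}J_{i-n},\qquad J_k=0\ \text{ for }k\le0. \tag{10}$$

**Theorem 3.** *Consider a fleet of individually stable vehicles (1), (2).*

*(a) If $J_i$ is not bounded below over all platoons and $i$, the fleet is exponentially string unstable.*

*(b) For every $M$, $D$, and $R\ge1$ there are $C_0,\theta_0>0$ with the following property. Suppose that all types satisfy*

$$\tau_i,h_i,B_i,\delta_i\in[1/R,R],\qquad 2B_i\ge(m_i-1)\max_kh_k,\qquad C_i=C\ge C_0,$$

*and that all communication delays are at most $\theta_0$. Then the fleet is string stable if and only if $J_i$ is bounded below over all platoons and $i$.*

*Proof:* See Appendix A.

**Corollary 2.** *Under the assumptions of Theorem 3(b), a freely ordered fleet with common headway $h$ and common communication delay $\theta$ is string stable if and only if every type satisfies*

$$\frac{m+1}{4}\,h(\alpha+2b)\ \ge\ \frac1{m\tau}+\Big(b+\frac{\alpha D}{h}\Big)\theta. \tag{11}$$

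*Proof:* Here $r_i$ depends only on the type of vehicle $i$, and (11) says that $r_i\ge0$. If this holds for all types, then $J_i\ge0$. If it fails for one type, then $J_i\to-\infty$ in a platoon of that type, by Lemma 1. ∎

*Remark 1:* For $\theta=0$, the conditions of [1, Corollary 1] require $\frac12h(\alpha+2b)\ge1/(m\tau)$. For given $\alpha$ and $b$, the headway bound (11) is smaller by the factor $(m+1)/2$. The threshold $C_0$ that our proof requires is large, and we have not optimized it.

The last result places no restriction on gains or delays. Put $\psi(\omega)=\omega^2/(1+\omega^2)$. A fleet is *string stable with a margin* if $\Gamma_i(\omega)\le K_0e^{-\varepsilon i\psi(\omega)}$ for some $K_0,\varepsilon>0$ and all platoons, $i$, and $\omega$. The weight must vanish at zero, because $\Gamma_i(0)=1$. For $L\ge M$, let $\hat\Gamma_L(\omega)$ be the maximum of $\Gamma_i(\omega)$ over $L-M<i\le L$ and over the finitely many platoons with $L$ followers.

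**Theorem 4.** *Consider a fleet of individually stable vehicles (1), (2). It is string stable if $\sup_\omega\hat\Gamma_L(\omega)\le1$ for some $L\ge M$. It is string stable with a margin if and only if, for some $L\ge M$,*

$$\hat\Gamma_L(\omega)\le1-\tfrac12\psi(\omega)\quad\text{for all }\omega. \tag{12}$$

*Proof:* See Appendix A.

*Remark 2:* The string stable fleets constructed for Theorem 1 have no margin. That theorem excludes an exact test. It does not prevent certification of designs that keep a margin.

### C. Numerical Illustration

Let $\tau=0.1$ and $m=2$, with no communication delay and any $D$. Type I has $(h,\alpha,b)=(1,1,3)$ and type II has $(h,\alpha,b)=(0.5,3,6)$. Both use $c=C\alpha/h$. Formula (9) gives the following values of $r_i$.

| | Behind type I | Behind type II |
|---|---|---|
| Type I | $1/4$ | $-11/16$ |
| Type II | $13/24$ | $5/48$ |

By Theorem 3(b), each type alone is string stable for large $C$. Since $m=2$, (10) gives $J_i+\frac12J_{i-1}=r_1+\dots+r_i$. When the types alternate, this sum falls by $7/48$ per pair. By Theorem 3(a), the mixed fleet is exponentially string unstable for every $C>0$.

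## IV. Conclusions and Future Work

No algorithm tests exactly for string stability of general MPF fleets, although fleets with a margin can always be certified. Two cases are left open. One is the law (2) for freely ordered fleets whose delays vanish or depend only on the sender. The other is the law (2) with two or three predecessors and no feedforward filters.

## Appendix A: Proofs of Theorems 3 and 4

In all appendices, $K$ denotes constants that are independent of the platoon, $i$, and $\omega$, and that may change from line to line. We call $y_i=m_i^{-1}\sum_{n=1}^{m_i}y_{i-n}$ the *averaging recursion*. Its solutions stay in the convex hull of any $M$ consecutive earlier values.

**Lemma 1.** *Let $\pi_{i,l}$, $i\ge l$, solve the averaging recursion for $i>l$, with $y_l=1$ and $y_k=0$ for $k<l$. Then $1/M\le\pi_{i,l}\le1$ and $J_i=\sum_{l=1}^i\pi_{i,l}r_l$.*

*Proof:* All values lie in $[0,1]$. If the window of vehicle $i$ contains $l$, the average is at least $1/m_i$. Otherwise every value in the window is at least $1/M$, by induction. The formula for $J_i$ follows by superposition. ∎

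**Lemma 2.** *There is $\eta=\eta(M)>0$ with the following property. Suppose $y_i=\sum_{n=1}^{m_i}g_{i,n}y_{i-n}$ for $i\ge1$, with complex data satisfying $|g_{i,n}-1/m_i|\le\eta$ and $|y_k-1|\le2\eta$ for $k\le0$. Then $y_i\neq0$ and $|y_i/y_{i-1}-1|\le\frac12$ for all $i\ge1$.*

*Proof:* Put $d=1/(8M)$. Call a block of $M$ consecutive values *good* if its last value $y$ is nonzero and its diameter is at most $d|y|$. The initial block is good for small $\eta$.

Scale a good block so that $y=1$. Under exact averaging, each of the next $M$ values gives $y$ weight at least $1/M$, by Lemma 1. These values lie within $d$ of $1$ and have diameter at most $(1-1/M)d$. The true values differ from them by at most $\eta'$, where $\eta'\to0$ uniformly as $\eta\to0$. Choose $\eta$ so that

$$(1-1/M)d+2\eta'\le d(1-d-\eta'),\qquad d+\eta'\le1/6.$$

Then the next block is good, and its values lie within $1/6$ of $1$. The claim follows by induction. ∎

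**Lemma 3.** *Suppose that functions $G_{i,n}$ and lead inputs $V_k$ are analytic on $|s|\le\sigma$ and real for real $s$. Suppose that they stay within $\eta$ of their values $G_{i,n}(0)=1/m_i$ and $V_k(0)=1$ there, and that $V_0\equiv1$. Let $I_i$ be the coefficient of $s^2$ in $\log V_i$. Then $|I_i-I_{i-1}|\le\sigma^{-2}$ and, for $|\omega|\le\sigma/2$,*

$$\big|\log|V_i(j\omega)|+\omega^2I_i\big|\le2i(\omega/\sigma)^4, \tag{A.1}$$

$$\Gamma_i(\omega)\le(1+K\omega^2)\,|V_i(j\omega)|, \tag{A.2}$$

*where $K$ depends only on $M$ and $\sigma$.*

*Proof:* By Lemma 2, $\log(V_i/V_{i-1})$ is analytic and bounded by $1$ on the disc. It vanishes at zero and has real Taylor coefficients. Only even powers contribute to its real part at $s=j\omega$. Cauchy's estimates give the first claim and (A.1).

Lemma 2 still applies after adding any $\zeta$ with $|\zeta|\le\eta$ to one input $V_k$. Hence $V_i+\zeta T_{i,k}\ne0$ for all such $\zeta$, so $f_k=T_{i,k}/V_i$ is bounded by $1/\eta$. If none of the vehicles $1,\dots,i$ listens to $k$, then $f_k\equiv0$. Otherwise $f_k(0)\ge M^{-2}$, by Lemma 1. The Schwarz lemma, applied to the even function $f_k(s)f_k(-s)-f_k(0)^2$, gives

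$$|f_k(j\omega)|^2\le f_k(0)^2+2\omega^2/(\eta\sigma)^2.$$

Thus $|f_k(j\omega)|\le f_k(0)+K\omega^2$. Since $\sum_kf_k(0)=1$, we get (A.2). ∎

Define $H_0=0$ and $H_k-H_{k-1}=h_k$.

**Lemma 4.** *For (5)–(7) with lead inputs $V_k=e^{-sH_k}$, we have $I_i=J_i$.*

*Proof:* Fix $i$ and drop it from $m,B,C,\delta,\tau,\theta_{i,n}$. Put $\bar h_n=h_{i-n+1}$ and $y_n=e^{s(H_i-H_{i-n}-\theta_n)}$, so that $y_0=1$. All sums below run over $1\le n\le m$. Using $\sum(y_n-1)=\sum(m-n+1)(y_n-y_{n-1})$, we find

$$\begin{aligned}\sum P_{i,n}e^{s(H_i-H_{i-n})}-m\Delta_i={}&(Cs^2+Bs)\sum(y_n-1)-m\delta(s^2+\tau s^3)\\&+\sum(m-n+1)\Big[(e^{s\bar h_n}-1-s\bar h_n)y_{n-1}+(1-e^{-sD})(y_n-e^{s\bar h_n}y_{n-1})\Big].\end{aligned}$$

The bracket equals $s^2[\bar h_n^2/2-D(\theta_n-\theta_{n-1})]+O(s^3)$, so the right side is $mr_is^2+O(s^3)$. Therefore

$$\sum G_{i,n}e^{s(H_i-H_{i-n})}=1+r_is^2+O(s^3).$$

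Since $G_{i,n}(0)=1/m$, induction gives $e^{sH_i}V_i=1+J_is^2+O(s^3)$. ∎

A fleet has finitely many distinct $G_{i,n}$, so Lemma 3 applies to these inputs with one $\sigma$ for all platoons. The inputs have modulus one on the imaginary axis, so also $|V_i(j\omega)|\le\Gamma_i(\omega)$.

**Proof of Theorem 3(a).** Let $\ell$ be the largest convoy length. Choose a platoon with $J_N<-1-(2M+2\ell)\sigma^{-2}$. Extend it by at most $2\ell$ vehicles to a concatenation of whole convoys, and repeat this concatenation periodically. Let $J'$ solve (10) for the periodic platoon.

Consider a copy $i_0+1,\dots,i_0+N$ of the original followers. On it, $J'$ obeys the same recursion as $J$, and its $M$ preceding values are at most $J'_{i_0}+M\sigma^{-2}$. Hence

$$J'_{i_0+N}\le J'_{i_0}+M\sigma^{-2}+J_N.$$

The other vehicles of a period add at most $(M+2\ell)\sigma^{-2}$. Thus $J'$ falls by at least $1$ per period. By (A.1), $\log|V_i(j\omega)|$ grows linearly in $i$ for every small $\omega\neq0$. ∎

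**Proof of Theorem 3(b).** Necessity is part (a). Assume that $J_i\ge-J_*$ for all platoons, with $J_*\ge0$. In this proof, $K$ and $\sigma$ depend only on $M,D,R$, and $\theta_0\le1$. Put $x_0=1-1/(2R^3)$.

*Frequencies with $x=C\omega^2\ge x_0$.* By (6),

$$e^{j\omega\theta_{i,n}}P_{i,n}(j\omega)=1-x+j\omega\big(B_i-(m_i-n)h_{i-n}\big)+E,$$

where $|E|\le M\theta_0|\omega|$ and $|\operatorname{Re}E|\le M\theta_0(D+1)\omega^2$. The assumption on $B_i$ gives $|B_i-(m_i-n)h_{i-n}|\le B_i$. Hence

$$|P_{i,n}|^2\le(1-x)^2+\omega^2\big[B_i^2+K\theta_0(1+x)\big],$$

while (7) gives

$$|\Delta_i|^2\ge(1-x)^2+\omega^2\big[(B_i+h_i)^2+2\delta_i(x-1)-Kx/C\big].$$

Since $2\delta_i(1-x_0)\le h_i^2$, we have $2B_ih_i+h_i^2+2\delta_i(x-1)\ge(1+x)/R^2$. For small $\theta_0$ and large $C_0$, it follows that $|G_{i,n}(j\omega)|\le1/m_i$, and so $\Gamma_i(\omega)\le1$.

*Frequencies with $C\omega^2\le x_0$.* We now treat $x$ as an independent parameter. Define $G_{i,n}(s;x,t)$ by replacing $Cs^2$ with $-x$, and every $\theta_{i,n}$ with $t\theta_{i,n}$, in (6), (7). Use the lead inputs $e^{-sH_k/(1-x)}$.

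Let $x,t$ be complex, with $|x|\le(1+x_0)/2$ and $|t|\le1/\theta_0$. We have $G_{i,n}(0;x,t)=1/m_i$ and $|t\theta_{i,n}|\le1$. Thus the closeness assumptions of Lemma 3 hold on one disc $|s|\le\sigma$. By Lemma 2 and Cauchy's estimate, $I_i(x,t)$ is analytic and bounded by $i\sigma^{-2}$. Put $\Psi_i=(1-x)^2I_i$.

The computation in Lemma 4 gives $\Psi_i(0,1)=J_i$. For $t=0$, divide (6), (7) by $1-x$. This gives the case $x=0$, with all $B_k,h_k,\delta_k$ divided by $1-x$. By (9) and Lemma 1,

$$\Psi_i(x,0)=\Psi_i(0,0)+x\sum_{l=1}^i\pi_{i,l}\delta_l,\qquad\text{so}\qquad\partial_x\Psi_i(x,0)\ge\frac i{MR}.$$

For $x\in[0,x_0]$, Cauchy's estimate gives $|\partial_x\Psi_i|\le Ki$ on $|t|\le1/\theta_0$. The Schwarz lemma in $t$ then gives $|\partial_x\Psi_i(x,1)-\partial_x\Psi_i(x,0)|\le2Ki\theta_0$. For small $\theta_0$, integration in $x$ yields

$$I_i(x,1)\ge-\frac{J_*}{(1-x_0)^2}+\frac{xi}{2MR},\qquad 0\le x\le x_0.$$

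Finally, fix $\omega$ and set $x=C\omega^2$, so that $G_{i,n}(j\omega)=G_{i,n}(j\omega;x,1)$. For large $C_0$ we have $|\omega|\le\sigma/2$, and Lemma 3 gives

$$\log\Gamma_i(\omega)\le K(1+J_*)\omega^2-i\omega^4\Big(\frac C{2MR}-\frac2{\sigma^4}\Big).$$

This is bounded above once $C_0\ge4MR\sigma^{-4}$. ∎

**Proof of Theorem 4.** Consider the $M\times M$ transfer matrix from the lead vehicles to the last $M$ of $L$ followers. Its largest row-sum norm over all platoons is $\hat\Gamma_L$. Runs within a platoon are platoons, so $\Gamma_i\le K\hat\Gamma_L^{\lfloor i/L\rfloor}$. This proves both sufficiency claims.

Conversely, assume a margin $\varepsilon$. Choose $0<\omega_1\le\min(1,\sigma/2)$ with $2\omega_1^2\sigma^{-4}\le\varepsilon/8$. Applying (A.1) at $\omega_1$, with $|V_i|\le\Gamma_i$, gives $J_i\ge3\varepsilon i/8-K$. For $|\omega|\le\omega_1$, (A.1) and (A.2) then give

$$\log\Gamma_i(\omega)\le-\omega^2(\varepsilon i/4-K).$$

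Thus, for large $i$, we have $\Gamma_i\le e^{-\omega^2}\le1-\psi$ on this interval. For $|\omega|\ge\omega_1$ and large $i$, the margin gives $\Gamma_i\le\frac12$. Hence (12) holds for all large $L$. ∎

## Appendix B: Proof of Theorem 1

*Step 1: An undecidable sign problem.* By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $U(\xi,n_1,\dots,n_k)$ such that no algorithm decides, given $\xi\in\mathbb N$, whether $U(\xi,\cdot)$ has a zero in $\mathbb N^k$. Call $\xi$ *solvable* if it does.

Identify the rational polynomials in $n$ of total degree at most $2\deg U$ with $\mathbb Q^d$, taking the constant term as the first coordinate. Let $A_1$ be the matrix of the substitution $n_1\mapsto n_1+1$. Let $A_2$ be the matrix of the cyclic shift of the variables. As $A_w$ runs over their products, $(A_wz)_1$ runs over the values of the polynomial $z$ on $\mathbb N^k$. If $z$ is a positive rational multiple of $2U(\xi,\cdot)^2-1$, then

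$$\xi\text{ is solvable}\iff(A_wz)_1<0\text{ for some word }w. \tag{B.1}$$

We write $|\cdot|$ for the maximum norm.

*Step 2: Linear algebra by averaging.* Consider the recursion

$$J_i=\rho_i+\frac1{m_i}\sum_{n=1}^{m_i}J_{i-n}, \tag{B.2}$$

in which, for now, we prescribe $(m_i,\rho_i)$ freely. Let $S$ be a continuous function with slope $J_i$ on $[i-1,i]$. The average in (B.2) is the slope of the chord of $S$ over $[i-1-m_i,i-1]$.

Given integers $X^-<X<X^+$, give vehicle $X+1$ look-ahead $X-X^-$. Give vehicles $X+2,\dots,X^+$ look-ahead $1$, and set $\rho=0$ for all of them. Then $S$ prolongs, on $[X,X^+]$, its chord over $[X^-,X]$. We call this a *ray step* from $X^-$.

All three convoys will have $\ell$ vehicles. Measure abscissae in units of $\ell$, so that the current convoy occupies $[0,1]$ and the preceding one $[-1,0]$. Finitely many ray steps with rational abscissae are realized by taking $\ell$ to be a common denominator.

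Put $p_k=k/(2d+1)$ for $1\le k\le2d$, and $\zeta(y)=(y,-y)\in\mathbb Q^{2d}$. Let $\Lambda$ be the line that extends the last segment of $S$ in a convoy. We say that the convoy *stores* $(\beta,y)$ if its last vehicle has $J=\beta$ and $S(p_k)-\Lambda(p_k)=\zeta_k(y)$ for all $k$.

**Lemma 5.** *There are rational $\lambda,\mu>0$, with $|\lambda A_ey|\le|y|$ for $e=1,2$, and convoys $W_0,W_1,W_2$ of length $\ell$, with the following properties.*

1. *Behind a convoy storing $(\beta,y)$, the convoy $W_e$, $e=1,2$, stores $(\beta,\lambda A_ey)$, and $W_0$ stores $(\beta+\mu y_1,z)$.*
2. *Throughout the new convoy, $|J_i-\beta|\le K(|y|+|z|)$.*
3. *Each vehicle listens only to its own convoy and the preceding one, so $M<2\ell$.*
4. *Only the numbers $\rho_i$ depend on $z$, and $|\rho_i|\le2|z|$.*

*Proof:* Subtract from $S$ the line $\Lambda$ of the preceding convoy. This subtracts $\beta$ from $J$ and preserves (B.2). We now have $S(0)=0$, incoming slope zero, and $S(p_k-1)=\zeta_k(y)$.

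For $e=1,2$, we keep $S=0$ except for a short excursion around each $p_k$. Fix $k$, and write, identically in $y$,

$$-\zeta_k(A_ey)=\sum_{q=1}^Q\gamma_q\zeta_{k_q}(y)$$

with positive rational $\gamma_q$. This is possible because $\zeta$ contains both signs of each coordinate. Double the list by setting $\gamma_{Q+q}=\gamma_q$ and choosing $k_{Q+q}$ with $\zeta_{k_{Q+q}}=-\zeta_{k_q}$. For $q\le2Q$ define

$$t_q=\frac{\lambda\gamma_q}{1+\lambda(\gamma_1+\dots+\gamma_Q)},\qquad w_q=1-\sum_{l=1}^qt_l,$$

$$w_q\,(X_q,Y_q)=(X_0,0)-\sum_{l=1}^qt_l\,\big(p_{k_l}-1,\ \zeta_{k_l}(y)\big).$$

Choose the rational number $X_0$ so that $X_Q=p_k$. The $X_q$ do not depend on $y$, and they all tend to $p_k$ as $\lambda\to0$. For small rational $\lambda$, all $w_q$ are positive, the excursions are disjoint and lie in $(0,1)$, and $|\lambda A_ey|\le|y|$.

The point $(X_{q-1},Y_{q-1})$ is a strict convex combination of $(p_{k_q}-1,\zeta_{k_q}(y))$ and $(X_q,Y_q)$. Hence $X_q>X_{q-1}$, and a ray step from $p_{k_q}-1$ carries the graph of $S$ from $(X_{q-1},Y_{q-1})$ to $(X_q,Y_q)$. By construction,

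$$Y_0=0,\qquad Y_Q=\lambda\zeta_k(A_ey),\qquad Y_{2Q}=0.$$

Before the first excursion, use look-ahead $1$. After each excursion, use a ray step from $0$, which keeps $S=0$. This defines $W_e$.

For $W_0$, use a single ray step from $p_{d+1}-1$ over $[0,1]$. It gives $J=\mu y_1$, with $\mu=1/(\ell(1-p_{d+1}))$. Take $\ell\ge3(2d+1)$. At vehicles $\ell p_k$, $\ell p_k+1$, and $\ell p_k+2$, set $\rho$ equal to $\zeta_k(z)$, $-2\zeta_k(z)$, and $\zeta_k(z)$, respectively. This adds $\zeta_k(z)$ to $S(p_k)$ and changes $S$ at no other vehicle.

In each convoy, $J_i-\beta$ is a fixed linear function of $(y,z)$, which gives property 2. ∎

*Step 3: Boundedness of $J$.* Given a concatenation of these convoys, put a copy of $W_0$ in front of it. Let $J^*$ solve (B.2) from zero initial values. Every convoy then stores some $(\beta,\lambda^{|w|}A_wz)$, where $w$ lists the convoys since the last $W_0$. The value $\beta$ changes only at copies of $W_0$, by $\mu\lambda^{|w|}(A_wz)_1$.

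If $\xi$ is solvable, (B.1) gives a periodic order along which $J^*\to-\infty$. Any other solution of (B.2) differs from $J^*$ by a solution of the averaging recursion, so it also tends to $-\infty$.

If $\xi$ is not solvable, $\beta$ never decreases. Then $J^*_{i'}\ge J^*_i-K|z|$ whenever $i\le i'$. Suppose that $J$ satisfies (B.2) on a run $i_0<i\le i_1$ taken from a concatenation, with arbitrary earlier values. We may assume that the concatenation has $M$ vehicles before the run. Since $J-J^*$ obeys the averaging recursion on the run,

$$\min_{i_1-M<i\le i_1}J_i\ \ge\ \min_{i_0-M<i\le i_0}J_i-K_1|z|, \tag{B.3}$$

with $K_1$ independent of $\xi$.

*Step 4: Proof of (a).* Put $B=Mh$ and $\kappa=Bh+h^2/2$. Scale $z$ so that $|\rho_i|\le\kappa/4$. For $0\le\theta\le\kappa/(4(B+D))$, assign to each vehicle

$$B_i=B,\qquad\delta_i=\tfrac12(m_i+1)\kappa-(B+D)\theta-\rho_i. \tag{B.4}$$

Then $\kappa/2\le\delta_i\le(M+1)\kappa$. Hence Theorem 3(b) applies with $R,C_0,\theta_0$ independent of $\xi$ and $\theta$. Fix a rational $C\ge C_0$ that is large enough for individual stability. By (4), the gains are positive rationals computable from $\xi$.

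Take $\theta=0$ and no communication delay. Then (9) gives $r_i=\rho_i$. By Step 3 and Theorem 3, the fleet $\{W_0,W_1,W_2\}$ is exponentially string unstable if $\xi$ is solvable, and string stable otherwise.

*Step 5: Proof of (b).* Fix a rational $\theta\in(0,\theta_0]$ allowed in Step 4. The types are the pairs $(e,p)$, with $e\in\{0,1,2\}$ and $0\le p<4\ell$. Type $(e,p)$ has the look-ahead and the parameters (B.4) of vehicle $(p\bmod\ell)+1$ of $W_e$.

Call the link from $(e',p')$ to $(e,p)$ *regular* if both of the following hold:

- $(p-p')\bmod4\ell\in\{1,\dots,m\}$, where $m$ is the look-ahead of the receiver;
- $e'=e$ whenever $\lfloor p'/\ell\rfloor=\lfloor p/\ell\rfloor$.

Give regular links delay $\theta$ and all others delay $0$. If follower $i$ has $f_i$ irregular incoming links, then

$$r_i=\rho_i+(B+D)\theta f_i/m_i. \tag{B.5}$$

Call a run *legal* if $p$ increases by one modulo $4\ell$ at each vehicle, and $e$ changes only when $p$ reaches a multiple of $\ell$. Legal runs are runs of concatenations of $W_0,W_1,W_2$, and every concatenation arises in this way. In a legal platoon all $f_i$ vanish. So, if $\xi$ is solvable, the fleet is exponentially string unstable.

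Suppose that $\xi$ is not solvable. Take any platoon, and let $F$ count its followers with $f_i>0$. We claim that the pair $(i-1,i)$ is legal whenever $i-M+1,\dots,i$ are all followers with $f=0$.

Going backward from $i$, the first $m_i$ successive differences of $p$ modulo $4\ell$ lie in $[1,M]$. Each of their partial sums is congruent to a number in $[1,m_i]$, because $f_i=0$. Since $m_i+M<4\ell$, induction shows that each partial sum itself lies in $[1,m_i]$. There are $m_i$ of them and they increase strictly, so the first is $1$. The condition on $e$ follows from regularity. This proves the claim.

The followers therefore split into at most $M(F+1)$ legal runs. By linearity, $J_N$ is the sum of the contributions of the two terms of (B.5). Apply (B.3) to the first contribution on each run, and Lemma 1 to the second. We obtain

$$J_N\ge-M(F+1)K_1|z|+F\,(B+D)\theta/M^2.$$

Scale $z$ so that, in addition, $M^3K_1|z|\le(B+D)\theta$. Then $J_N\ge-MK_1|z|$ for all platoons, and Theorem 3(b) gives string stability. ∎

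## Appendix C: Proof of Theorem 2

If all $m_i=1$, transfer functions multiply along the platoon. A fleet of individually stable vehicles is then string stable if and only if the product over each convoy has modulus at most one on the imaginary axis. These are polynomial inequalities in $\omega$, which are decidable. We turn to $m_i=2$.

*Step 1: Equations as Taylor coefficients.* Solvability in $\mathbb Z$ of finite systems of integer linear equations and equations $n_v=n_u^2$ is undecidable. This follows from [14] and the identity $4xy=(x+y)^2-(x-y)^2$. Take such a system, with $u\ne v$ in each square equation. For each square equation, add a new unknown $n_{u'}$ required to equal $-n_u$. Number all unknowns $n_2,\dots,n_q$.

We define *tests* $e=0,\dots,E-1$. Each is a list of polynomials $\chi_{e,k}(\varphi)$, $0\le k\le q$, whose unspecified entries are zero.

- For each $k\ge1$, one test has $\chi_{e,k}=\varphi^2$ and $\chi_{e,0}=-\varphi^2$.
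- For each equation $\sum_{k\ge2}\beta_kn_k=\gamma$, one test has $\chi_{e,k}=-j\beta_k\varphi$ for $k\ge2$, $\chi_{e,1}=j\varphi\sum\beta_k$, and $\chi_{e,0}=-\gamma\varphi^2$.
- For each equation $n_v=n_u^2$, one test has $\chi_{e,u}=\chi_{e,u'}=1$, $\chi_{e,v}=-j\varphi$, and $\chi_{e,1}=j\varphi-2$.

Consider a finite list of pairs $(k,p)\in\{0,\dots,q\}\times\mathbb Z$, in which $k=0$ occurs exactly once. Put

$$Z_e(\varphi)=\sum_{(k,p)}\chi_{e,k}(\varphi)\exp(jp\varphi).$$

The tests of the first kind give $Z_e=O(\varphi^3)$ exactly when every $k$ occurs once, say as $(k,p_k)$. In that case set $n_k=p_k-p_1$. Modulo $\varphi^3$, the other two kinds give

$$\Big(\sum\beta_kn_k-\gamma\Big)\varphi^2\qquad\text{and}\qquad \exp(jp_1\varphi)\Big[j(n_u+n_{u'})\varphi+\Big(n_v-\frac{n_u^2+n_{u'}^2}2\Big)\varphi^2\Big].$$

Hence some list makes every $Z_e=O(\varphi^3)$ if and only if the system is solvable.

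*Step 2: A family of $2\times2$ matrices.* For real $x$, put

$$\nu=50E,\qquad\varphi=x^{5E},\qquad\chi_k=\varphi^2\sum_ex^{5e}\chi_{e,k}(\varphi),$$

$$Y_\pm=\begin{bmatrix}1&0\\0&\exp(\pm j\varphi)\end{bmatrix},\qquad U_k=\exp\begin{bmatrix}0&-\bar\chi_k\\ \chi_k&0\end{bmatrix},\qquad U_*=(1+x^{\nu-1})\,U_0\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

The family is $\{Y_+,Y_-,U_1,\dots,U_q,U_*\}$. All members except $U_*$ are unitary.

Let $W$ be a product of $L-1$ unitary members, and let $(f,g)^{\rm T}$ be the first column of $WU_0$. Associate with each factor $U_k$ of $WU_0$ the pair $(k,p)$, where $p$ is the signed number of factors $Y_\pm$ to its left. Expand $WU_0$ in powers of the $\chi_k$ and $\bar\chi_k$. The entry $g$ contains only odd degrees, and its linear part is $\varphi^2\sum_ex^{5e}Z_e(\varphi)$. For $L|x|\le1$, the higher degrees contribute $O(L^3|x|^{30E})$. Therefore

$$g=x^{10E}\Big[\sum_{l=0}^{3E-1}\kappa_lx^{5l}+O\big(L^4|x|^{15E}\big)\Big], \tag{C.1}$$

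uniformly in $W$. The $\kappa_l$ are the coefficients of $1,\varphi,\varphi^2$ in the $Z_e$. They lie in $\frac12\mathbb Z[j]$ and satisfy $|\kappa_l|\le KL^3$.

Suppose that the system is not solvable, and let $|x|$ be small. If $L|x|\le1$, some $\kappa_l$ is nonzero, and the first nonzero term dominates (C.1), because $L^4|x|^5\le|x|$. Hence $|g|\ge\frac14|x|^{25E-5}$. Since $|f|^2+|g|^2=1$,

$$(1+|x|^{\nu-1})|f|\le(1+|x|^{\nu-1})\big(1-x^{\nu-10}/32\big)\le1.$$

If $L|x|>1$, the left side is at most $1+Lx^\nu$. In both cases it is at most $(1+x^\nu)^L$. Splitting a product at its factors $U_*$, we find that any product of $L$ members has Euclidean operator norm at most $2(1+x^\nu)^L$. If the members are perturbed by $O(x^\nu)$, expansion in the perturbations gives the bound

$$2(1+Kx^\nu)^L. \tag{C.2}$$

Suppose instead that the system is solvable. Then some $W$ has all $\kappa_l=0$, so $|f|=1+O(x^\nu)$. The matrix $WU_*$ has an eigenvalue of modulus

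$$1+x^{\nu-1}+O(x^\nu). \tag{C.3}$$

At $x=0$ this matrix is $\operatorname{diag}(1,0)$. The eigenvalue is thus simple, and (C.3) persists under $O(x^\nu)$ perturbations.

*Step 3: Two vehicles per matrix.* Two consecutive vehicles with coefficients $(g_1,g_2)$ and $(g_1',g_2')$ map $(V_i,V_{i-1})$ to $(V_{i+2},V_{i+1})$ by

$$\begin{bmatrix}g_1'g_1+g_2'&g_1'g_2\\g_1&g_2\end{bmatrix}.$$

Every member of the family has this form, with coefficients that are convergent power series in $x$ over $\mathbb Q[j]$. For the unitary members, this holds because the lower right entry equals $1$ at $x=0$. For $U_*$, take $g_2=g_1'=0$. We assign one such convoy to each member.

*Step 4: Realization by filters.* Give all vehicles $B=h$, $\delta=h^2$, and $C=2\tau h$. They are individually stable. Let $G_1^0,G_2^0$ be their transfer functions without filters. By (6), (7), $|\Delta|^2-|P_n|^2$ is a combination of $\omega^2,\omega^4,\omega^6$ with positive coefficients. Hence $|G_1^0|+|G_2^0|\le1-2\varepsilon\psi$ for some $\varepsilon\in(0,\frac12)$.

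For rational $\omega_0>0$, define

$$\mathcal N(s)=1-\bigg(1-\Big(\frac{s^2+\omega_0^2}{(s+\omega_0)^2}\Big)^{\nu}\bigg)^2.$$

This function vanishes to order $\nu$ at $j\omega_0$ and equals $1+O(s^2)$ at zero. It satisfies $|\mathcal N(j\omega)|\le1+4\min(1,\nu^2\omega^2/\omega_0^2)$. Since the $G_n^0$ are strictly proper, we can fix $\omega_0$ so large that

$$|G_1^0\mathcal N|+|G_2^0\mathcal N|\le1-\varepsilon\psi\quad\text{on the imaginary axis}. \tag{C.4}$$

For each series $g_n$ of Step 3, Hermite interpolation at $\pm j\omega_0$ gives $p_n\in\mathbb Q[s]$, of degree less than $2\nu$, such that

$$\tilde g_n(s)=\frac{s^2p_n(s)}{(s+1)^{2\nu+2}}\qquad\text{satisfies}\qquad\tilde g_n\big(j(\omega_0+x)\big)=g_n(x)+O(x^\nu).$$

Fix $\epsilon_1\in(0,1)$ such that $\epsilon_1(|\tilde g_1|+|\tilde g_2|)\le\varepsilon\psi$ on the imaginary axis, for all types.

Let $F_0$ be the Padé approximant of $e^{-s}$ with numerator degree $\nu/2-1$ and denominator $Q_0$ of degree $\nu/2$. It has rational coefficients and is stable [20]. Its order of approximation is $\nu-1$, so comparison of degrees gives $|F_0(jy)|^2=1-\gamma_0y^\nu/|Q_0(jy)|^2$, with $\gamma_0>0$. For a large integer $\Omega$, put

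$$F(s)=F_0\Big(\Omega\Big(\frac s{\omega_0}+\frac{\omega_0}s\Big)\Big),\qquad G_n=G_n^0\mathcal N+F^n\tilde g_n,\quad n=1,2.$$

The difference $G_n-G_n^0$ is stable and strictly proper, and it has a double zero at the origin. Hence $\Phi_n=(G_n-G_n^0)\Delta/(\tau\delta s^2)$ is an admissible filter in (8) that realizes $G_n$.

*Step 5: All frequencies.* Where $|F(j\omega)|\le\epsilon_1$, (C.4) gives $|G_1|+|G_2|\le1$, and so $\Gamma_i\le1$.

By symmetry, it remains to consider $\omega=\omega_0+x>0$ with $|F(j\omega)|>\epsilon_1$. There $y=\Omega(\omega/\omega_0-\omega_0/\omega)$ lies in a bounded set independent of $\Omega$, and $|y|\ge\Omega|x|/\omega_0$. Thus

$$|x|\le K/\Omega,\qquad|F|^2\le1-\gamma_1\Omega^\nu x^\nu,$$

with $K,\gamma_1>0$ independent of $\Omega$. The variables $F^{-i}V_i$ obey a recursion with coefficients $F^{-n}G_n=g_n(x)+O(x^\nu)$, uniformly in $\Omega$. Up to a common, uniformly bounded change of coordinates, each convoy therefore acts as $F^2$ times an $O(x^\nu)$ perturbation of its matrix from Step 2. Incomplete convoys at the ends of a platoon contribute bounded factors.

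Choose $\Omega$ so large that $|x|$ is as small as Step 2 requires and $\gamma_1\Omega^\nu$ exceeds the constant $K$ in (C.2). All constants involved are bounds on explicit rational functions or on their Taylor remainders and those of exponentials. They can be computed from the system without knowing whether it is solvable, so the fleet is computable from the system.

If the system is not solvable, (C.2) shows that the fleet is string stable. If it is solvable, then (C.3) and $|F|^2=1+O(x^\nu)$ show that a periodic platoon amplifies exponentially at $\omega_0+x$, for small $x>0$. ∎
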